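# On the asymptotic normality of a kernel estimator for the finite time survival probability: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the central limit theorem of Zhang, Yang and Yang for their kernel estimator of the probability of survival up to time $t$, in the classical risk model with zero initial surplus and known claim intensity. The estimator is a bounded linear functional of a convolution product with one factor for each observation. Multiplying out this product reduces the theorem to the central limit theorem for bounded i.i.d. variables. The kernel may be any probability density with integrable Fourier transform, the bandwidth may tend to zero at any rate, and the claim size density need not be smooth. We require that a claim is smaller than the premium income $ct$ with positive probability. This nondegeneracy condition is tacit in the original proof, and we show that the original statement is false without it.

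**Keywords:** Finite time survival probability, Kernel, Convolution, Orthogonal expansion, Asymptotic normality.

## 1 Introduction

A survival probability computed from observed claims is subject to sampling error, and a central limit theorem is the usual way to describe that error. This paper concerns such a theorem for the estimator of Zhang et al. (2016).

Consider the surplus process

$$U_t=u+ct-S_t,\qquad S_t=\sum_{j=1}^{N_t}X_j .$$

Premiums are collected at rate $c>0$, and claims arrive according to a Poisson process $\{N_t\}$ with known intensity $\lambda>0$. The claim sizes are independent of the arrivals and of each other. Each is distributed as a positive variable $X$ with unknown density $f$. We take $u=0$, fix $t>0$, and wish to estimate

$$\varphi(t)=\mathbb P(U_s\ge 0\text{ for all }s\le t)$$

from $n$ observed claims.

Pitts (1994) studied plug-in estimators of compound distributions by a functional approach, and Qin and Pitts (2012) used such an approach for $\varphi(t)$. Frees (1989) developed a related theory of U-statistics of infinite order. Zhang et al. (2016) introduced a kernel-smoothed estimator of $\varphi(t)$. Their main result, Theorem 1, is that this estimator is asymptotically normal when standardized by its exact mean and variance. Theirs is the only earlier proof of that theorem known to us. It linearizes an exponential in the Fourier domain around the true claim size distribution. The linear term is handled by boundary Taylor expansions and multiple covariance integrals, and the remainder by fourth moments of the empirical characteristic function and Rosenthal's inequality. A central limit theorem for triangular arrays completes the argument.

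We also expand the exponential, but we work with measures and expand around the *smoothed* claim size distribution. The exponential then factors into $n$ terms $e^{D_j}$, where the $D_j$ are independent, centered and of size $O(1/n)$. After each $e^{D_j}$ is replaced by $1+D_j$, the product multiplies out into orthogonal terms. This one expansion gives both the variance and the limit law, and none of the tools just listed is needed. It proves the theorem under weaker hypotheses, apart from the condition $\mathbb P(X<ct)>0$, which the original statement omits but cannot do without.

The ingredients are classical. The comparison of $\prod e^{D_j}$ with $\prod(1+D_j)$ in a convolution algebra comes from Poisson approximation; see Le Cam (1960). The orthogonality argument belongs to the theory of U-statistics begun by Hoeffding (1948), and products of this kind serve as generating functions of symmetric statistics in Dynkin and Mandelbaum (1983). Our contribution is to combine them for this estimator.

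Section 2 recalls the estimator and writes it as a convolution exponential. Section 3 states the results, and Section 4 comments on the method. All results of Section 3 are proved in the Appendix.

## 2 The estimator

Put $a=\lambda t$ and

$$w(y)=\Big(1-\frac{y}{ct}\Big)\mathbf 1_{[0,ct]}(y)=\frac1{ct}\int_0^{ct}\mathbf 1_{(0\le y\le x)}\,dx .$$

Seal's formula (see Seal (1978)) is the identity $\varphi(t)=\mathbb E\,w(S_t)$.

Write $\phi_v(\omega)=\int e^{i\omega x}v(x)\,dx$. Let $K$ be a probability density such that $\phi_K$ is integrable, and let $h=h_n>0$ be a nonrandom bandwidth. From a sample $X_1,\dots,X_n$, Zhang et al. (2016) form

$$\hat f_n(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big),\qquad 
\hat g_n(y)=\frac1{2\pi}\int e^{-i\omega y}\big(e^{a\phi_{\hat f_n}(\omega)}-1\big)\,d\omega,$$

and define

$$\hat\varphi_n(t)=e^{-a}+\frac{e^{-a}}{ct}\int_0^{ct}\!\!\int_0^x\hat g_n(y)\,dy\,dx. \tag{2.1}$$

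We write the convolution of finite signed measures on $\mathbb R$ as a product, with $1$ denoting the unit mass at zero. The total variation norm satisfies $\|\nu\rho\|\le\|\nu\|\,\|\rho\|$. Hence $e^\nu=\sum_{k\ge0}\nu^k/k!$ converges, and $e^{\nu+\rho}=e^\nu e^\rho$. For a probability measure $\nu$, the measure $e^{a(\nu-1)}$ is the compound Poisson law with parameter $a$ and jump law $\nu$. Set

$$L(\nu)=\int w\,d\nu,\qquad\text{so that}\qquad |L(\nu)|\le\|\nu\| .$$

The integrable function $\sum_{k\ge1}a^k\hat f_n^{*k}/k!$ has Fourier transform $e^{a\phi_{\hat f_n}}-1$. This transform is integrable, because its modulus is at most $(e^a-1)|\phi_K(h\omega)|$. By Fourier inversion, the function equals $\hat g_n$ almost everywhere. Since $w(0)=1$, formula (2.1) becomes

$$\hat\varphi_n(t)=L\big(e^{a(\hat\nu_n-1)}\big),\qquad \hat\nu_n(dx)=\hat f_n(x)\,dx. \tag{2.2}$$

## 3 Assumptions and asymptotic properties

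The following assumptions are in force from now on. Limits refer to $n\to\infty$, with $c,\lambda,t$ fixed.

**Assumption K′** $K$ is a probability density and $\int|\phi_K(\omega)|\,d\omega<\infty$.

**Assumption H′** $h\to0$.

**Assumption F′** $f$ is a probability density that vanishes on $(-\infty,0)$.

**Remark 1** Theorem 1 of Zhang et al. (2016) makes these assumptions and the following further ones.

- The kernel is symmetric and square integrable, with finite second moment.
- The bandwidth satisfies $nh\to\infty$.
- The density $f$ is right-continuous at zero, continuously differentiable on $(0,\infty)$ and twice differentiable almost everywhere, and $f'$, $f''$, $\phi_f$ are integrable.
- For some $\alpha\in\{2,3,4\}$, $\int|\omega|^\alpha|\phi_f(\omega)|^4d\omega<\infty$ and $nh^\alpha\to0$.

None of them is used in Proposition 2 or Theorem 1 below.

We begin with the bias, which is needed only for Corollary 1.

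**Proposition 1** *Suppose that **K′**, **H′**, **F′** hold and that $K$ is symmetric with finite second moment. Then*

$$\mathbb E\hat\varphi_n(t)-\varphi(t)=\begin{cases}O(n^{-1}+h),& f\text{ bounded},\\ O(n^{-1}+h^2),& f\text{ Lipschitz on }\mathbb R.\end{cases}$$

To describe the variance, let

$$m(x)=\mathbb E\,w(x+S_t),\qquad \sigma^2=a^2\,\mathrm{Var}(m(X)).$$

**Proposition 2** *Under **K′**, **H′**, **F′**, we have $n\,\mathrm{Var}(\hat\varphi_n(t))\to\sigma^2$. The limit is positive if and only if*

$$\mathbb P(X<ct)>0. \tag{3.1}$$

The main result is the following.

**Theorem 1** *Under **K′**, **H′**, **F′** and (3.1),*

$$\frac{\hat\varphi_n(t)-\mathbb E\hat\varphi_n(t)}{\sqrt{\mathrm{Var}(\hat\varphi_n(t))}}\xrightarrow{\ \mathcal D\ }N(0,1). \tag{3.2}$$

**Corollary 1** *In addition to the hypotheses of Theorem 1, let $K$ be symmetric with finite second moment. Suppose either that $f$ is bounded and $nh^2\to0$, or that $f$ is Lipschitz on $\mathbb R$ and $nh^4\to0$. Then*

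$$\frac{\hat\varphi_n(t)-\varphi(t)}{\sqrt{\mathrm{Var}(\hat\varphi_n(t))}}\xrightarrow{\ \mathcal D\ }N(0,1).$$

**Remark 2** The first case covers exponential claims, which are excluded when $\phi_f$ must be integrable. The second contains Corollary 1 of Zhang et al. (2016), subject to (3.1), and removes its condition $nh^2\to\infty$. Indeed, that corollary assumes $f(0)=0$, and the Taylor formula in its proof takes $f'$ to be an indefinite integral of the integrable function $f''$ on $(0,\infty)$. Such an $f$ is Lipschitz on $\mathbb R$.

Condition (3.1) is not written in the original theorem. It is used in the original proof, where the leading constant of the variance is treated as nonzero. The next result shows that the original statement fails for *every* density admitted there that violates (3.1).

**Proposition 3** *Let $f$ satisfy **F′** and be continuously differentiable on $(0,\infty)$, and suppose that $\mathbb P(X<ct)=0$. Then (3.2) fails for $K(x)=(1-|x|)_+$ and $h=n^{-2/3}$.*

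**Remark 3** This kernel and bandwidth satisfy **K′**, **H′** and all the requirements placed on them in Remark 1, for each $\alpha$. For a density that meets all the remaining requirements, take $X=ct+Y$, where $Y$ has the Gamma$(6,1)$ distribution.

## 4 Concluding remarks

In the expansion of Zhang et al. (2016), the nonlinear remainder contains both sampling error and smoothing error. Their conditions linking $h$ to the decay of $\phi_f$ serve to control the second of these. When the expansion is centered at the smoothed law, the remainder is $O(1/n)$ in $L^2$, uniformly in the density, the kernel and the bandwidth. Smoothness of $f$ is then needed only to replace $\mathbb E\hat\varphi_n(t)$ by $\varphi(t)$.

As in the original theorem, the intensity is known and the horizon is fixed. We have not considered an estimated intensity or convergence as a process in $t$.

## Appendix

### A Proofs of the results in Section 3

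Let $Z_0,Z_1,\dots$ be i.i.d. with density $K$, independent of all other variables, and put $W=\sum_{j=1}^{N_t}Z_j$. Define the nonrandom quantities

$$\theta_h=\mathbb E\,w(S_t+hW),\qquad m_h(x)=\mathbb E\,w(x+hZ_0+S_t+hW).$$

For a random variable $Y$, write $\|Y\|_2=(\mathbb EY^2)^{1/2}$.

**Lemma 1** *Under **K′** and **F′**, for all $n\ge1$ and $h>0$,*

$$\hat\varphi_n(t)=\theta_h+\frac an\sum_{j=1}^n\big(m_h(X_j)-\mathbb E\,m_h(X)\big)+R_n,\qquad \|R_n\|_2\le\frac Cn, \tag{A.1}$$

*where $C=2a^2e^{2a}+e^{2a^2}$.*

**Proof.** Let $\kappa_x$ and $\bar\kappa$ be the laws of $x+hZ_0$ and $X+hZ_0$. Then $\hat\nu_n=n^{-1}\sum_j\kappa_{X_j}$, and $Q=e^{a(\bar\kappa-1)}$ is the law of $S_t+hW$. By (2.2),

$$\hat\varphi_n(t)=L\Big(Q\prod_{j=1}^ne^{D_j}\Big),\qquad D_j=\frac an(\kappa_{X_j}-\bar\kappa),\qquad \|D_j\|\le\varepsilon:=\frac{2a}n .$$

The difference $\prod_j e^{D_j}-\prod_j(1+D_j)$ is a power series in $D_1,\dots,D_n$ with nonnegative coefficients. Its norm is therefore at most

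$$e^{n\varepsilon}-(1+\varepsilon)^n\le e^{n\varepsilon}\big(1-e^{-n\varepsilon^2/2}\big)\le\frac{2a^2e^{2a}}{n}, \tag{A.2}$$

where we used $\log(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$. So, up to an error bounded by (A.2), $\hat\varphi_n(t)$ equals

$$L\Big(Q\prod_{j=1}^n(1+D_j)\Big)=\sum_{A\subseteq\{1,\dots,n\}}T_A,\qquad T_A=L\Big(Q\prod_{j\in A}D_j\Big).$$

Here $T_\emptyset=\theta_h$ and $T_{\{j\}}=\frac an\big(m_h(X_j)-\mathbb E\,m_h(X)\big)$ are the main terms of (A.1).

By Fubini's theorem, $\mathbb E\,L(\rho D_j)=0$ for every fixed finite signed measure $\rho$. Thus, for $j\in A$, integrating $T_A$ over $X_j$ alone gives zero. If $A\ne B$, some index $j$ belongs to exactly one of the two sets, and integrating first over $X_j$ gives $\mathbb E\,T_AT_B=0$. Since $|T_A|\le\varepsilon^{|A|}$,

$$\Big\|\sum_{|A|\ge2}T_A\Big\|_2^2\le\sum_{k\ge2}\binom nk\varepsilon^{2k}\le\sum_{k\ge2}\frac{(4a^2)^k}{k!\,n^k}\le\frac{e^{4a^2}}{n^2}. \tag{A.3}$$

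The bounds (A.2) and (A.3) give (A.1). ■

**Proof of Proposition 2 and Theorem 1.** For $x>0$, the bounded function $w$ is continuous at the point $x+S_t>0$. Bounded convergence gives $m_h(x)\to m(x)$, and then $\|m_h(X)-m(X)\|_2\to0$. Put

$$V_n=\frac a{\sqrt n}\sum_{j=1}^n\big(m(X_j)-\mathbb E\,m(X)\big).$$

Subtracting expectations in (A.1) and using the independence of the $X_j$, we obtain

$$\big\|\sqrt n\,\big(\hat\varphi_n(t)-\mathbb E\hat\varphi_n(t)\big)-V_n\big\|_2\le a\,\|m_h(X)-m(X)\|_2+\frac C{\sqrt n}\to0. \tag{A.4}$$

As $\|V_n\|_2=\sigma$, it follows that $n\,\mathrm{Var}(\hat\varphi_n(t))\to\sigma^2$.

The function $m$ vanishes on $[ct,\infty)$. It is strictly decreasing on $(0,ct]$, because $w$ is nonincreasing on $(0,\infty)$, strictly decreasing on $(0,ct]$, and $\mathbb P(S_t=0)>0$. Since $X$ has a density, $\sigma>0$ exactly when (3.1) holds.

In that case $V_n/\sigma$ converges in distribution to $N(0,1)$ by the central limit theorem for i.i.d. variables. Now (3.2) follows from (A.4) and Slutsky's theorem. □

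The proof of the main theorem is complete. The remaining proofs concern the bias and the degenerate case.

**Proof of Proposition 1.** Lemma 1 gives $|\mathbb E\hat\varphi_n(t)-\theta_h|\le C/n$, so it remains to bound $\theta_h-\varphi(t)$. Let $F$ be the distribution function of $X$, and put

$$G(s)=\mathbb E\,w(X+s)=\frac1{ct}\int_0^{ct}F(x-s)\,dx-F(-s),\qquad S'=\sum_{j=2}^{N_t}X_j .$$

We have $W=0$ when $N_t=0$. Using Seal's formula and integrating over the first claim,

$$\theta_h-\varphi(t)=\mathbb E\big[\mathbf 1_{(N_t\ge1)}\big(G(S'+hW)-G(S')\big)\big].$$

Also $\mathbb E(W\mid N_t,S')=0$ and $\mathbb EW^2=a\int x^2K(x)\,dx<\infty$.

If $f$ is bounded, then $G$ is Lipschitz, and the last display is $O(h)$. If $f$ is Lipschitz on $\mathbb R$ with constant $M$, then $G'$ is bounded and is Lipschitz with constant $2M$. Hence

$$|G(S'+hW)-G(S')-hWG'(S')|\le Mh^2W^2 .$$

The linear term has conditional mean zero given $(N_t,S')$, so $\theta_h-\varphi(t)=O(h^2)$. □

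**Proof of Corollary 1.** In both cases the bias is $o(n^{-1/2})$ by Proposition 1. By Proposition 2, the standard deviation is asymptotic to $\sigma n^{-1/2}$ with $\sigma>0$. The result follows from Theorem 1. □

**Proof of Proposition 3.** By continuity $f(ct)=0$, and by differentiability $\mathbb P(X<ct+h)=O(h^2)$. Since $nh^2\to0$, all $n$ observations are at least $ct+h$ with probability tending to one. On this event $\hat\nu_n^{\,k}$ is carried by $[ct,\infty)$ for every $k\ge1$, so (2.2) gives $\hat\varphi_n(t)=e^{-a}$. The ratio in (3.2), whenever it is defined, therefore has an atom whose mass tends to one. It cannot converge in distribution to $N(0,1)$. □
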